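\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\renewcommand{\bar}{\overline}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\proofof}[1]{\bigskip\noindent{\bf Proof of #1}: }

\begin{document}

\title{Testing for Tail Behavior with the Best Possible Error Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rojo and Ott (2010) used the extreme spacing to test the hypothesis of a medium tail, and proved consistency under side conditions on the alternative. A necessary and sufficient condition for that consistency is given here, and the probability of Type II error is found to be as large as $n^{-o(1)}$ against normal, Weibull and lognormal alternatives. The rejection regions are then enlarged by means of the empirical cumulative hazard. The levels remain point-wise robust, the class of detected alternatives grows strictly, and on that class the Type II error falls below $\exp(-n/\ln_j n)$ for every iterated logarithm $\ln_j$. The error rates open to any test are determined exactly, for all short tails and for long tails whose failure rate is not too small, and the new family of tests attains all of them. The family is also asymptotically complete. Given any test with point-wise asymptotic level $\alpha$, a single member has an eventually smaller Type II error at every regular alternative that the given test detects.
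\end{abstract}

\section{Introduction}

The size of an insurance reserve or the height of a dike depends on whether a right tail decays at an exponential rate, faster, or more slowly. Classical extreme value theory does not separate these cases, since the Gumbel domain of attraction contains laws of all three kinds. Finer classifications were developed by Parzen (1979), Schuster (1984) and Rojo (1996). The last of these calls a distribution short-, medium- or long-tailed according to the limit of its residual life distribution, and it is the one adopted here.

Tests such as that of Bryson (1974) are calibrated at the exponential law and need not keep their level at other medium-tailed laws. Rojo and Ott (2010) removed this defect with a test based on the gap between the two largest observations. Its level is point-wise robust, in the sense of Lehmann and Loh (1990), over the whole medium class. They obtained consistency under conditions on the failure rate or the cumulative hazard, and left open whether their condition covers all long tails with a rapidly varying survival function. Their simulations also show how slowly the power can grow: against the normal law it is about $.10$ with 20,000 observations.

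The closest later work is that of Rodionov (2018, 2023). He constructs consistent Hill-type tests between two classes of tails, each satisfying a monotone ratio condition relative to a separating distribution. Aliakbarpour {\it et al.} (2020) give finite-sample guarantees for a different hypothesis, that of a nondecreasing failure rate. G\"osgens, van Parys and Zwart (2026) prove a large deviation optimality property of the Hill estimator among scale-invariant estimators of a Pareto index that use the same order statistics. These papers do not address how small the Type II error of a test of the medium class can be made.

This paper answers that question and gives tests that reach the bound. The tests depend on one slowly increasing sequence $b_n$. An explicit choice of $b_n$ turns every consistency statement for the test of Rojo and Ott into an error bound $\exp(-n^{1-o(1)})$, at the same asymptotic level. For the usual alternatives the attainable errors are exactly those of the form $e^{-o(n)}$, while super-short tails allow much smaller ones. The main result, Theorem \ref{thm:complete}, compares the new tests with all others. For any test with point-wise asymptotic level $\alpha$ and Type II error $\beta_n(G)$, there is one sequence $b_n\to\infty$ for which the new error is eventually at most $\beta_n(G)^{b_n}$, at every regular alternative $G$ where the given test has asymptotic power above $\alpha$.

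Several of the ideas used are due to others. Enlarging a rejection region by an event of vanishing null probability is the power enhancement device of Fan, Liao and Yao (2015). The added event is built from the estimator that Rojo and Ott use for a nuisance parameter. G\"osgens {\it et al.} noticed that its analogue for Pareto tails has smaller large deviation probabilities than the Hill estimator. The lower bounds refine the change of measure in Stein's lemma (see Chernoff (1956)), and the compactness step follows the topological approach to consistency of Le Cam and Schwartz (1960) and Dembo and Peres (1994).

The material is arranged as follows. Section 2 recalls the classification. Section 3 determines when the spacing test is consistent and answers the question of Rojo and Ott in the negative. Section 4 introduces the new tests, Section 5 finds the attainable error rates, and Section 6 contains the comparison with other tests. All proofs are in the Appendix.

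\section{Tail Classes and Levels of Tests}

All distributions are continuous, but they need not be strictly increasing or have a density. For the distribution $F$ under discussion write
\[
\bar F=1-F,\qquad H=-\ln \bar F,\qquad \mu(x)=H(x)/x\quad(x>0),
\]
and let $r=f/\bar F$ be the failure rate when there is a density $f$. Alternatives are usually denoted by $G$, and the same letter is used for a distribution function and its measure. In terms of $H$, the classification of Rojo (1996) reads as follows.

\begin{definition}\label{def:classes}
A distribution with infinite right endpoint is short-, medium- or long-tailed when, for every $t>0$, the limit of $H(x+t)-H(x)$ as $x\to\infty$ is $\infty$, $\theta t$ with $0<\theta<\infty$, or $0$, respectively.
\end{definition}

Summing unit increments shows that $\mu(x)$ tends to $\infty$, $\theta$ or $0$ in the three cases. A short tail is {\it weakly}, {\it moderately} or {\it super-short} when $H(\ln x)$ is slowly varying, regularly varying with positive finite index, or rapidly varying. Laws with a finite right endpoint are dealt with by a remark in Section 4. Everywhere else the endpoint is infinite.

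\medskip\noindent{\bf Example 1:} The Weibull law with $H(x)=x^\gamma$ is long-tailed for $\gamma<1$, medium-tailed for $\gamma=1$ and weakly short for $\gamma>1$. The normal law is weakly short, and the extreme value law with $H(x)=e^x$ is moderately short.
\medskip

Fix $0<\alpha<1$. A test is a sequence $\phi=(\phi_n)$ of measurable functions of a random sample $X_1,\dots,X_n$ with values in $[0,1]$. It will be called {\it valid} if
\[
\limsup_{n\to\infty}E_F\phi_n\le\alpha\quad\mbox{for every medium-tailed }F .
\]
It has {\it point-wise robust level} $\alpha$ if $E_F\phi_n\to\alpha$ for every such $F$. Its Type II error at $G$ is $\beta^\phi_n(G)=E_G(1-\phi_n)$.

The $j$th iterated logarithm is written $\ln_j$, and $\ln^*x$ is the least $j\ge0$ with $\ln_jx\le1$. Thus $\ln^*(\ln x)=\ln^*x-1$ for $x>1$.

\section{Consistency of the Extreme Spacing Test}

Let $\bar F_n$ be the empirical survival function, and put
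\[
\hat\mu_n(x)=-\frac{\ln\bar F_n(x)}{x}\in[0,\infty],\qquad S_n=X_{(n)}-X_{(n-1)} .
\]
The statistic of Rojo and Ott is $T_n=\hat\mu_n(\ln X_{(n)})S_n$, taken to be $0$ if $X_{(n)}\le 1$. The {\it spacing test} rejects in favor of a short tail when $T_n<c_-=-\ln(1-\alpha)$, and in favor of a long tail when $T_n>c_+=-\ln\alpha$. For a short- or long-tailed $G$, let $\beta_n^T(G)$ be the Type II error of the one-sided test in the direction of $G$.

The first step is to replace $\hat\mu_n$ by $\mu$. Theorem 4 of Rojo and Ott does so under a growth condition on $F$. The classical linear bounds on the empirical distribution function (Shorack and Wellner (1986), Chapter 10) make that condition unnecessary.

\begin{lemma}\label{lem:plug}
For every $F$, $\ \hat\mu_n(\ln X_{(n)})/\mu(\ln X_{(n)})\overset{P}{\to}1$.
\end{lemma}

The behavior of $T_n$ is then governed by the increments in Definition \ref{def:classes}, with the fixed step $t$ replaced by a step that depends on $x$. For $c>0$ and large $x$ let
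\[
\psi_c(x)=x-\frac{c}{\mu(\ln x)},\qquad D_c(x)=H(x)-H(\psi_c(x)).
\]

\begin{theorem}\label{thm:iff}
For every $F$ the following hold.
\begin{itemize}
\item[(i)] $T_n\overset{P}{\to}0$, that is, the test against short tails is consistent at every level, if and only if $D_c(x)\to\infty$ as $x\to\infty$ for every $c>0$.
\item[(ii)] $T_n\overset{P}{\to}\infty$, that is, the test against long tails is consistent at every level, if and only if $D_c(x)\to0$ for every $c>0$.
\item[(iii)] If $D_c(x)\to c$ for every $c>0$, as happens for all medium-tailed $F$, then $T_n\overset{D}{\to}Exp(1)$.
\end{itemize}
In (i) and (ii), consistency at a single level implies the stated limit of $D_c$ for some $c>0$.
\end{theorem}

Since $x-\psi_c(x)=o(\ln x)$, the condition in (ii) holds whenever $\bar F$ is regularly or slowly varying, and whenever $r(x)=O(1/\ln x)$. In particular the monotonicity assumptions in Theorem 9 of Rojo and Ott can be dropped.

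\medskip\noindent{\bf Example 1 (cont):} For the Weibull law $D_c(x)\sim c\gamma(x/\ln x)^{\gamma-1}$, so the test is consistent for all $\gamma\ne1$.

\medskip\noindent{\bf Example 2:} Let $r(x)=1/(1+\ln^*x)$ on $[0,\infty)$. This law is long-tailed with a nonincreasing failure rate, and $\bar F$ is rapidly varying because $xr(x)\to\infty$. But $r(\ln x)\sim r(x)\sim\mu(x)$, so that $D_c(x)\to c$ and the power tends to $\alpha$. Hence rapid variation implies neither the condition $r(x)/r(\ln x)\to0$ of Rojo and Ott nor consistency. The power also tends to $\alpha$ for the short-tailed law with $r(x)=1+\ln^*x$.

\medskip\noindent{\bf Example 3:} Let $r(x)=e^x$, except that $r=j^{1/4}$ on $[j-j^{-1/2},j]$ for $j=2,3,\dots$. Then $r\to\infty$ and $H(x)\sim e^x$, so the tail is moderately short. Yet $D_c(j)\sim cj^{-3/4}\ln j\to0$, and the test is consistent at no level. Theorem 7 of Rojo and Ott, whose proof passes to a smooth equivalent of $H(\ln x)$, must therefore be read with smoothness as an assumption.
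\medskip

Theorem \ref{thm:iff} forces the detected alternatives to move away from the medium class at a definite speed. This fact will be used in the next section.

\begin{lemma}\label{lem:growth}
Suppose that $\beta_n^T(G)\to0$ at some level $\alpha$. If $G$ is short-tailed, then $\liminf_{x\to\infty}\mu(x)2^{-\ln^*x}>0$. If $G$ is long-tailed, then $\limsup_{x\to\infty}\mu(x)2^{\ln^*x}<\infty$.
\end{lemma}

Even when the test is consistent, its error is typically large. Let $q_n$ satisfy $\bar G(q_n)=1/n$.

\begin{theorem}\label{thm:slow}
If $G$ is weakly or moderately short, then $\beta_n^T(G)=n^{-o(1)}$. If $G$ is long-tailed, there is a $c>0$ such that $\beta_n^T(G)\ge c/(q_{2n}\ln n)$ for all large $n$.
\end{theorem}

\section{Testing with the Empirical Cumulative Hazard}

In $T_n$ the function $\hat\mu_n$ is read at one point and serves only to fix the scale. However, $\mu$ itself has different limits in the three classes, and at moderately large $x$ it is estimated from many observations. This suggests rejecting also when $\hat\mu_n$ leaves a slowly widening band. For $b\ge1$ define
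\begin{align*}
A_n^-(b)&=\{\hat\mu_n(x)>b\ \mbox{ for some } 1\le x\le(\ln n)/b\},\\
A_n^+(b)&=\{\hat\mu_n(x)<1/b\ \mbox{ for some } x\ge b\}.
\end{align*}
The decision rules are:
\begin{itemize}
\item[(1)] Reject a medium tail in favor of a short tail if $T_n<c_-$ or $A_n^-(b)$ occurs.
\item[(2)] Reject a medium tail in favor of a long tail if $T_n>c_+$ or $A_n^+(b)$ occurs.
\end{itemize}
Let $\beta_n^*(G;b)$ be the Type II error of the rule in the direction of $G$. By construction $\beta_n^*(G;b)\le\beta_n^T(G)$ for every $n$ and $G$. The rules are used with $b=b_n$, where $(b_n)$ is a {\it threshold sequence}, meaning that
\[
b_n\ge1,\qquad b_n\to\infty,\qquad b_n=o(\ln n).
\]
If $G$ has a finite right endpoint, then $\hat\mu_n=\infty$ beyond it, and rule (1) has zero Type II error for all large $n$.

The next theorem bounds the cost in Type I error for each sample size.

\begin{theorem}\label{thm:level}
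Let $K\ge1$, and suppose that $\mu\le K$ on $[1,\infty)$ and $\mu\ge1/K$ on $[K,\infty)$. Then, for all $n$ and all $b\ge2K$,
\[
P_F(A_n^-(b))\le\exp(-n^{1-K/b}/4),\qquad P_F(A_n^+(b))\le n^{3-b/K}.
\]
Every medium-tailed $F$ satisfies the hypothesis for some $K$. Hence, for every threshold sequence, rules (1) and (2) have point-wise robust level $\alpha$.
\end{theorem}

A single explicit sequence improves on every consistency statement for the spacing test.

\begin{theorem}\label{thm:explicit}
Let $b_n=\sqrt{\ln^*n}$. Let $G$ be short-tailed with $\mu(x)/\sqrt{\ln^*x}\to\infty$, or long-tailed with $\mu(x)\sqrt{\ln^*x}\to0$. Then, for every $j\ge1$,
\[
\beta_n^*(G;b_n)\le\exp(-n/\ln_jn)\quad\mbox{for all large }n.
\]
In particular this holds for every short- or long-tailed $G$ against which the spacing test is consistent at some level.
\end{theorem}

The theorem also covers the laws of Examples 2 and 3, which the spacing test misses. Table 1 collects some cases. Its last column is established in the next section.

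\begin{table}[h]
\caption{Probabilities of Type II error for large $n$}
\begin{center}
\begin{tabular}{cccc}
{\it Alternative}&{\it Spacing test}&{\it Theorem \ref{thm:explicit}}&$e^{-a_n}$ {\it attainable iff}\\
Normal, extreme value&$n^{-o(1)}$&$\le e^{-n/\ln_jn}$&$a_n=o(n)$\\
Weibull$(\gamma\neq1)$, lognormal&$n^{-o(1)}$&$\le e^{-n/\ln_jn}$&$a_n=o(n)$\\
Pareto, $\bar G(x)=x^{-\gamma}$&$\ge n^{-1/\gamma-o(1)}$&$\le e^{-n/\ln_jn}$&$a_n=o(n)$\\
Example 2&$\to1-\alpha$&$\le e^{-n/\ln_jn}$&$a_n=o(n)$
\end{tabular}
\end{center}
\end{table}

The sequence $\sqrt{\ln^*n}$ is chosen for its asymptotic reach and is too small for data analysis. At a given sample size, Theorem \ref{thm:level} calls for $b$ to be several times a plausible value of $K$. Like $T_n$, the added events depend on the units of measurement. No simulations are reported here.

\section{The Best Attainable Power}

Call a positive sequence $(a_n)$ {\it attainable at} $G$ if some valid test has $\beta_n^\phi(G)\le e^{-a_n}$ for all large $n$. The test may be designed with full knowledge of $G$.

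A medium-tailed law can place about $ne^{-bx}$ observations near $x$, as long as $x\le(\ln n)/b$. Each of them contributes about $H(x)$ to the log-likelihood ratio against $G$. This leads to the quantity
\[
\Lambda_n(G,b)=n\Big\{1+\sup_{1\le x\le(\ln n)/b}e^{-bx}H(x)\Big\},
\]
in which an empty supremum is $0$. It is nonincreasing in $b$.

\begin{theorem}\label{thm:rates}
Let $G$ be short-tailed, or let $G$ be long-tailed with a density and with $r(x)\ge e^{-Kx}$ for some $K$ and all large $x$. The following are equivalent.
\begin{itemize}
\item[(i)] $(a_n)$ is attainable at $G$.
\item[(ii)] $a_n/\Lambda_n(G,b)\to0$ for every $b\ge1$.
\item[(iii)] For some threshold sequence, $\beta_n^*(G;b_n)\le e^{-a_n}$ for all large $n$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:exp}
Let $G$ be as in Theorem \ref{thm:rates}. If $\limsup_{x\to\infty}x^{-1}\ln H(x)<\infty$, then $(a_n)$ is attainable if and only if $a_n=o(n)$. Otherwise some attainable sequence has $a_n/n\to\infty$. Long, weakly short and moderately short tails fall under the first case. For a super-short tail every power of $n$ is attainable.
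\end{corollary}

Rojo's subdivision of the short class thus has an operational meaning: of the three subclasses, only the super-short one can be detected with an exponentially small error. In the first case of the corollary, the exponent in Theorem \ref{thm:explicit} is within every factor $\ln_jn$ of the unattainable order $n$.

\medskip\noindent{\bf Example 4:} If $H(x)=\exp(x^2)$ for $x\ge1$, then $\Lambda_n(G,b)=n+\exp\{(\ln n)^2/b^2\}$ for large $n$. Hence $(a_n)$ is attainable if and only if $\ln^+a_n=o((\ln n)^2)$.

\section{Comparison with Other Tests}

In Theorem \ref{thm:rates} the threshold sequence depends on the alternative. It could still be that some other test does better than each of the new tests somewhere. The main theorem rules this out over the following class.

\begin{definition}\label{def:regular}
A distribution $G$ with density $g$ is regular if
\begin{itemize}
\item[(a)] the line can be divided into finitely many intervals on each of which $r$ is monotone;
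\item[(b)] $\int_{-\infty}^x\{\ln^+|y|+\ln^+g(y)\}g(y)\,dy<\infty$ for every $x$;
\item[(c)] $\liminf_{x\to\infty}r(x)\,x\ln x>0$.
\end{itemize}
\end{definition}

All the laws in Table 1 are regular, as are the Cauchy and Student laws. Condition (c) allows tails as heavy as any power of $1/\ln x$. There is no upper bound on the growth of $r$, and $r$ may approach $0$ or $\infty$ arbitrarily slowly.

\begin{theorem}\label{thm:complete}
For every valid test $\phi$ there is a threshold sequence $(b_n)$ with the following property. If $G$ is regular, short- or long-tailed, and $\liminf_nE_G\phi_n>\alpha$, then
\[
\beta_n^*(G;b_n)\le\{\beta_n^\phi(G)\}^{b_n}\quad\mbox{for all large }n.
\]
\end{theorem}

Thus one member of the family is consistent at every regular alternative where $\phi$ has any asymptotic power above $\alpha$, and the ratio of its error exponent to that of $\phi$ tends to infinity. The sequence depends on $\phi$ but not on $G$. The sample size from which the inequality holds does depend on $G$.

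By Theorem \ref{thm:iff}(iii), the result applies to the spacing test and to the blocked versions of Rojo and Ott with a fixed number of blocks. The proof uses validity only at medium-tailed laws with a density and an eventually monotone failure rate. It therefore applies as well to the test of Rodionov (2018) whenever the failure rate of the separating law tends to $0$ or $\infty$, since such null laws then satisfy his ratio condition.

Three limits of the theorem are inherent in the problem. First, there is no best threshold sequence, as is seen by taking $\phi$ to be one of the new tests. Second, the assumption that $\phi$ has power at $G$ excludes some regular short tails and some regular long tails, whatever $\phi$ may be. This is an obstruction of the kind found by Dembo and Peres (1994), and it is verified at the end of the Appendix.

Third, some regularity is needed. Let $A=\bigcup_{j\ge1}(2j,2j+1)$, and let $G$ have failure rate $1/(1+x)$ on $[0,\infty)\setminus A$ and $0$ elsewhere. Then $G$ is long-tailed. The test that rejects when no observation falls in $A$ is valid, because every medium-tailed law gives positive mass to $A$, and it never errs at $G$. Rule (2) errs whenever the sample lies in $(0,1)$. The same example shows that the lower bound on $r$ cannot simply be omitted from Theorem \ref{thm:rates}.

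\section{Appendix}

Two standard bounds for a binomial variable $N$ with mean $\nu$ will be used:
\begin{equation}\label{binom}
P(N\ge k)\le(e\nu/k)^k\quad(k>0),\qquad Ee^{-N}\le e^{-(1-1/e)\nu}.
\end{equation}

\proofof{Lemma \ref{lem:plug}}
Let $U_{(1)}\le\dots\le U_{(n)}$ be the ordered values of the uniform variables $\bar F(X_i)$, and put $U_{(n+1)}=1$. These are jointly distributed as $\Gamma_k/\Gamma_{n+1}$, where $\Gamma_k$ is the $k$th partial sum of independent $Exp(1)$ variables. By the strong law, $\Delta=\sup_k|\ln(\Gamma_k/k)|$ is almost surely finite. If $\bar F_n(x)=k/n$ with $k\ge1$, then $U_{(k)}\le\bar F(x)\le U_{(k+1)}$. Hence
\[
\sup_{x<X_{(n)}}|\ln\bar F_n(x)-\ln\bar F(x)|
\]
is stochastically at most $2\Delta+\ln2$. Since $\ln X_{(n)}<X_{(n)}$ and $H(\ln X_{(n)})\to\infty$ almost surely, the lemma follows.

\proofof{Theorem \ref{thm:iff}}
Put $\tilde T_n=\mu(\ln X_{(n)})S_n$ and fix $c>0$. Given $X_{(n)}=x$, the remaining observations are independent with distribution function $F/F(x)$. For large $x$, therefore,
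\[
P(\tilde T_n>c\mid X_{(n)}=x)=\Big\{\frac{F(\psi_c(x))}{F(x)}\Big\}^{n-1}
=\Big\{1-\frac{\bar F(x)}{F(x)}\big(e^{D_c(x)}-1\big)\Big\}^{n-1}.
\]
Let $W_n=(n-1)\bar F(X_{(n)})/F(X_{(n)})$, which converges in law to $Exp(1)$. Since $(1-u)^{n-1}-e^{-(n-1)u}\to0$ uniformly on $[0,1]$,
\begin{equation}\label{rep}
P(\tilde T_n>c)=E\exp\big\{-W_n\big(e^{D_c(X_{(n)})}-1\big)\big\}+o(1).
\end{equation}
Both $W_n$ and $1/W_n$ are bounded in probability. Thus (\ref{rep}) tends to $0$ if and only if $D_c(X_{(n)})\overset{P}{\to}\infty$, and to $1$ if and only if $D_c(X_{(n)})\overset{P}{\to}0$.

These limits in probability follow from the corresponding limits of $D_c(x)$. For the converses, note that $\psi_c$ is eventually nondecreasing: if $y\ge x>1$ and $xH(\ln x)\ge c$, then
\[
\psi_c(y)\ge y-\frac{c\ln y}{H(\ln x)}\ge x-\frac{c\ln x}{H(\ln x)}=\psi_c(x).
\]
Recall also that $H(X_{(n)})-\ln n$ has a Gumbel limit. Let $x_i\to\infty$ and $n_i=\lceil e^{H(x_i)}\rceil$.

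If $D_c(x_i)\le M$ for all $i$, then $D_c(y)\le M+1$ whenever $i$ is large and $H(x_i)<H(y)\le H(x_i)+1$. The probability that $X_{(n_i)}$ is such a point has a positive limit, so $D_c(X_{(n)})$ does not tend to $\infty$ in probability. If instead $D_c(x_i)\ge2\eta>0$ for all $i$, then $D_c(y)\ge\eta$ whenever $i$ is large and $H(x_i)-\eta\le H(y)<H(x_i)$. In the same way, $D_c(X_{(n)})$ does not tend to $0$ in probability. It has been shown that, for each $c$,
\begin{equation}\label{each}
P(\tilde T_n>c)\to0\iff D_c(x)\to\infty,\qquad P(\tilde T_n>c)\to1\iff D_c(x)\to0.
\end{equation}

By Lemma \ref{lem:plug}, $T_n/\tilde T_n\overset{P}{\to}1$, and (i) and (ii) follow. Consistency at a single level gives $P(\tilde T_n>2c_-)\to0$ or $P(\tilde T_n>c_+/2)\to1$, so (\ref{each}) also yields the last assertion. If $D_c(x)\to c$, then (\ref{rep}) tends to $\int_0^\infty e^{-w(e^c-1)}e^{-w}dw=e^{-c}$. Finally, for medium-tailed $F$ one has $x-\psi_c(x)\to c/\theta$, and the monotonicity of $H$ gives $D_c(x)\to c$.

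\proofof{Lemma \ref{lem:growth}}
By Theorem \ref{thm:iff} there is a $c$ with $D_c\to\infty$ in the short case and $D_c\to0$ in the long case. For large $x$ put $y_0=x$ and $y_{i+1}=\psi_c(y_i)$, and stop at the first index $I$ with $y_I<\sqrt x$. On $[\sqrt x,x]$ the step $y-\psi_c(y)$ is bounded away from $0$ and is at most $\ln y$. Hence $I$ is finite and $x/2\le x-y_I\le x$. Moreover,
\[
H(x)-H(y_I)=\sum_{i<I}\frac{D_c(y_i)}{c}\,\mu(\ln y_i)\,(y_i-y_{i+1}),
\]
and each $\ln y_i$ in the sum lies in $J_x=[\frac12\ln x,\ln x]$.

In the short case $D_c\ge8c$ eventually, so $\mu(x)\ge4\min_{J_x}\mu$. In the long case $D_c\le c/8$ eventually. Also $H(y_I)\le\sqrt x\le x\mu(\ln x)/8$ for large $x$, since $\mu\to0$ and $\mu(\ln x)\ge1/\ln x$. So in that case $\mu(x)\le\frac14\max_{J_x}\mu$.

Every $y\in J_x$ satisfies $y\ge\ln\ln x$, and hence $\ln^*y\ge\ln^*x-2$. Consequently there is an $x_1$, with $H(\frac12\ln x_1)>0$, such that each $x\ge x_1$ has a point $y\in J_x$ with
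\[
\mu(x)2^{-\ln^*x}\ge\mu(y)2^{-\ln^*y}\ \ \mbox{(short case)},\qquad
\mu(x)2^{\ln^*x}\le\mu(y)2^{\ln^*y}\ \ \mbox{(long case)}.
\]
Finitely many repetitions lead from $x$ into $[\frac12\ln x_1,x_1]$. There these functions are bounded away from $0$ and $\infty$, which proves the lemma.

\proofof{Theorem \ref{thm:slow}}
Let $G$ be short-tailed, with $H(\ln x)$ regularly varying of index $0\le\gamma<\infty$, and fix $t>0$. Let $B_n$ be the event that one observation lies in $(q_n+t,q_n+2t]$ and all others are at most $q_n$. Since $\bar G(q_n+2t)=o(\bar G(q_n+t))$ and $H(q_n+t)\sim e^{\gamma t}\ln n$,
\[
P(B_n)\sim e^{-1}n\bar G(q_n+t)=n^{1-e^{\gamma t}+o(1)}.
\]
Condition on $B_n$ and on $X_{(n)}=x$. For large $n$ one has $\ln x\le q_n$, so $\bar F_n(\ln x)$ has conditional mean at most $1/n+\bar G(\ln x)\le2\bar G(\ln x)$. With conditional probability at least $1/2$ it is at most $4\bar G(\ln x)$. In that event
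\[
T_n\ge t\{\mu(\ln x)-\ln4/\ln x\}\ge c_-
\]
for large $n$. Thus $\beta_n^T(G)\ge P(B_n)/2$ eventually, and letting $t\downarrow0$ gives the first claim.

Let $G$ be long-tailed. When $X_{(n)}\ge e$ one has $T_n\le S_n\ln n$. For large $n$, divide $(q_n,q_{2n}]$ into $J\le1+q_{2n}(\ln n)/c_+$ intervals of length at most $c_+/\ln n$. Their masses $p_i$ add up to $1/(2n)$. The test does not reject if two observations fall in the same interval and all others are at most $q_n$. By the Cauchy--Schwarz inequality this has probability
\[
\binom n2\Big(1-\frac1n\Big)^{n-2}\sum_ip_i^2\ \ge\ \frac{1}{16eJ}.
\]

\proofof{Theorem \ref{thm:level}}
Let $t=(\ln n)/b$. If $t<1$ then $A_n^-(b)$ is empty, so suppose that $t\ge1$, and put $\nu=n\bar F(t)\ge n^{1-K/b}$. The process $M(x)=\bar F_n(x)/\bar F(x)$ is a right-continuous martingale in $x$. On $A_n^-(b)$ there is an $x\in[1,t]$ with $M(x)<e^{-(b-K)x}\le1/e$. Doob's inequality for the submartingale $e^{-\nu M(x)}$, together with (\ref{binom}), gives
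\[
P(A_n^-(b))\le e^{\nu/e}Ee^{-n\bar F_n(t)}\le e^{-(1-2/e)\nu}\le e^{-\nu/4}.
\]

For $1\le k\le n$ put $u_k=\max\{1,\ln(n/k)\}$. If $x\ge b$ and $\bar F_n(x)=k/n>e^{-x/b}$, then $x\ge bu_k$. So on $A_n^+(b)$ there is a $k$ such that at least $k$ observations exceed $bu_k$. Now $en/k\le e^{2u_k}$ and $\bar F(bu_k)\le e^{-bu_k/K}$. Also $ku_k\ge\ln n$, because $ku_k$ increases with $k$. By (\ref{binom}),
\[
P(A_n^+(b))\le\sum_{k=1}^n\exp\{-(b/K-2)ku_k\}\le n^{3-b/K}.
\]

For medium-tailed $F$ the function $\mu$ is continuous and tends to $\theta$, so a suitable $K$ exists. Both bounds tend to $0$ when $b=b_n\to\infty$, and Theorem \ref{thm:iff}(iii) completes the proof.

\bigskip
All the upper bounds on the Type II error come from the next lemma.

\begin{lemma}\label{lem:upper}
Let $z\ge b\ge1$ and $n\ge e^{bz}$.
\begin{itemize}
\item[(i)] If $H(z)\ge bz+2$, rule (1) has Type II error at most $\exp\{-\Lambda_n(G,b)/(1+2e^{bz})\}$.
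\item[(ii)] If $H(z)\le z/b-1$, rule (2) has Type II error at most $\exp\{-ne^{-z/b}/2\}$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof}: If rule (1) does not reject, then $n\bar F_n(x)\ge ne^{-bx}$ for every $x\in[1,(\ln n)/b]$. Apply (\ref{binom}) at each such $x$ and keep the best bound. The error is then at most $e^{-n\Psi}$, where
\[
\Psi=\sup_{1\le x\le(\ln n)/b}e^{-bx}\{H(x)-bx-1\}.
\]
Taking $x=z$ gives $\Psi\ge e^{-bz}$. Since $e^{-bx}(bx+1)\le1$, it follows that $\Lambda_n(G,b)/n\le\Psi+2\le(1+2e^{bz})\Psi$. This proves (i).

If rule (2) does not reject, then $N=n\bar F_n(z)$ is at most $k=ne^{-z/b}$, whereas $EN\ge ek$. By (\ref{binom}), $P(N\le k)\le e^kEe^{-N}\le e^{-(e-2)k}\le e^{-k/2}$.

\proofof{Theorem \ref{thm:explicit}}
Take $b=b_n$ and $z=\ln_{j+2}n$. Then $\sqrt{\ln^*z}\sim b$ and $z/b\to\infty$. For large $n$,
\[
1+2e^{bz}\le1+2e^{z^2}\le\exp(e^z)=\ln_jn\le n.
\]
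In the short case $H(z)/(bz)\to\infty$, and in the long case $H(z)=o(z/b)$. So Lemma \ref{lem:upper} applies for large $n$. As $\Lambda_n(G,b)\ge n$, either part of it gives the stated bound. The last assertion follows from Lemma \ref{lem:growth}.

\bigskip
The lower bounds use null laws that mix a bounded part of $G$ with a small exponential tail.

\begin{lemma}\label{lem:lower}
Let $\phi$ be valid, and let $b\ge1$, $K\ge0$ and $0<\varepsilon<1$. Let $P_0$ be a continuous law with bounded support, and let $Q$ be a medium-tailed law on $[1,\infty)$ with $\bar Q(x)=O(e^{-2bx})$. There are $C=C(\alpha,b,K,Q)$ and $n_0=n_0(\phi,b,\varepsilon,P_0,Q)$ with the following property. If $G$ and $0<\pi\le1$ satisfy
\[
\pi P_0\le G\ \mbox{ as measures},\qquad Q\ll G,\qquad \frac{dQ}{dG}(x)\le e^{Kx+H(x)}\ \ (x\ge1),
\]
where $H=-\ln\bar G$, then for all $n\ge n_0$
\[
-\ln\beta_n^\phi(G)\le n\ln\frac1\pi+\frac{C\varepsilon}{\pi}\Lambda_n(G,b)+C.
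\]
\end{lemma}

\noindent{\bf Proof}: The law $F=(1-\varepsilon)P_0+\varepsilon Q$ is medium-tailed. Put $\kappa=(1-\alpha)/4$ and $t=(\ln n)/b$. Since $\phi$ is valid and $n\bar F(t)=O(1/n)$, there is an $n_0$, not depending on $G$, such that
\begin{equation}\label{null}
E_F(1-\phi_n)\ge3\kappa,\qquad P_F(X_{(n)}>t)\le\kappa\qquad(n\ge n_0).
\end{equation}
Let $w=dQ/dG$, so that $dF/dG\le(1+\varepsilon w)/\pi$. Define
\[
Y=\sum_{i=1}^n\ln(1+\varepsilon w(X_i))\,1\{X_i\le t\}\ \ge0 .
\]
To bound its mean, note first that $\int\ln(1+\varepsilon w)\,dP_0\le(\varepsilon/\pi)\int w\,dG=\varepsilon/\pi$. Next, for $1\le x\le t$,
\[
\ln(1+\varepsilon w(x))\le1+Kx+H(x)\le(1+K)e^{bx}\Lambda_n(G,b)/n.
\]
Hence $E_FY\le y:=C_1\varepsilon\Lambda_n(G,b)/\pi$, where $C_1=1+(1+K)\int e^{bx}dQ<\infty$.

Let $B=\{X_{(n)}\le t,\ Y\le y/\kappa\}$. By (\ref{null}) and Markov's inequality, $E_F[(1-\phi_n)1_B]\ge\kappa$. On $B$ the likelihood ratio $dF^n/dG^n$ is at most $\pi^{-n}e^{y/\kappa}$. Therefore $\kappa\le\pi^{-n}e^{y/\kappa}\beta_n^\phi(G)$, and the lemma holds with $C=C_1/\kappa$.

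\proofof{Theorem \ref{thm:rates}}
That (iii) implies (i) follows from Theorem \ref{thm:level}.

Assume (ii), and fix an integer $b\ge1$. Since $\mu\to\infty$ or $\mu\to0$, some $z$ satisfies the relevant hypothesis of Lemma \ref{lem:upper}. In the long case $\Lambda_n(G,b)=O(n)$. So in both cases there is a $c_b>0$ with $\beta_n^*(G;b)\le\exp\{-c_b\Lambda_n(G,b)\}$ for large $n$. By (ii) this is at most $e^{-a_n}$ for all $n\ge N_b$, say. Take $N_b$ strictly increasing with $N_b\ge\exp(b^2)$, and set
\begin{equation}\label{diag}
b_n=b\ \mbox{ for }N_b\le n<N_{b+1},\qquad b_n=1\ \mbox{ for }n<N_1 .
\end{equation}
This is a threshold sequence, and (iii) holds.

Assume (i), and fix $b\ge1$. A law $Q$ as in Lemma \ref{lem:lower} is needed. In the long case take the density $2be^{-2b(x-a)}$ on $[a,\infty)$, with $a\ge1$ large. One may suppose that $K\ge0$, and then $dQ/dG\le2be^{Kx+H(x)}\le e^{(K+2b)x+H(x)}$.

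In the short case put $x_0=1$ and choose $x_{i+1}$ with $\bar G(x_{i+1})=\bar G(x_i)/2$. Then $x_i\to\infty$, and $x_{i+1}-x_i\to0$ by Definition \ref{def:classes}. Let $Q$ give mass $e^{-2b(x_i-1)}-e^{-2b(x_{i+1}-1)}$ to $(x_i,x_{i+1}]$, spread in proportion to $G$. This law is continuous, and it is medium-tailed because $\bar Q(x)\sim e^{-2b(x-1)}$. On $(x_i,x_{i+1}]$ one has $dQ/dG\le2e^{H(x_i)}\le e^{x+H(x)}$.

Now let $P_0$ be $G$ conditioned on $[-L,L]$, and let $\pi=G([-L,L])$. For the test $\phi$ provided by (i), Lemma \ref{lem:lower} gives
\[
\limsup_{n\to\infty}\frac{a_n}{\Lambda_n(G,b)}\le\ln\frac1\pi+\frac{C\varepsilon}{\pi}.
\]
The constant $C$ depends on neither $L$ nor $\varepsilon$. Letting $L\to\infty$ and $\varepsilon\to0$ yields (ii).

\proofof{Corollary \ref{cor:exp}}
In the first case $n\le\Lambda_n(G,b)=O(n)$ for large $b$, so condition (ii) of Theorem \ref{thm:rates} reduces to $a_n=o(n)$. In the second case $\Lambda_n(G,b)/n\to\infty$ for every $b$. Choose $d_n\to\infty$ so slowly that $\Lambda_n(G,d_n)/n\to\infty$. By monotonicity in $b$, the sequence $a_n=\{n\Lambda_n(G,d_n)\}^{1/2}$ satisfies (ii), and $a_n/n\to\infty$.

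Long tails have $H(x)=o(x)$. If $H(\ln x)$ varies with index $0\le\gamma\le\infty$, then $H(x+1)/H(x)\to e^\gamma$, and so $x^{-1}\ln H(x)\to\gamma$. When $\gamma=\infty$, the bound $\Lambda_n(G,b)\ge H((\ln n)/b)$ shows that $\Lambda_n(G,b)$ outgrows every power of $n$.

\proofof{Theorem \ref{thm:complete}}
The plan is to make the two bounds in the proof of Theorem \ref{thm:rates} uniform on each of countably many classes. For integers $a\ge3$ and $m\ge2$, let ${\cal R}(a,m)$ consist of the regular laws for which at most $m$ intervals are needed in Definition \ref{def:regular}(a), $r$ is monotone on $[a,\infty)$, and
\[
\int_{-\infty}^a\{\ln^+|y|+\ln^+g(y)\}g(y)\,dy\le m,\qquad \frac1m\le G(a)\le1-\frac1m,
\]
\[
r(a)\le m,\qquad r(x)\ge\frac1{mx\ln x}\quad(x\ge a).
\]
Let ${\cal C}(a,m)$ consist of the short- and long-tailed members of ${\cal R}(a,m)$ with $E_G\phi_n\ge\alpha+1/m$ for all $n\ge m$. Every $G$ in the theorem belongs to some ${\cal C}(a,m)$. On $[a,\infty)$ the failure rate of a short-tailed member is nondecreasing, and that of a long-tailed member is nonincreasing. In Steps 1 to 4, $a$, $m$ and an integer $b\ge1$ are fixed.

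\medskip\noindent{\it Step 1: finitely many minorants.}
Let $L>a$ and $R>m$, and let $J$ be a positive integer. For $G\in{\cal R}(a,m)$, the function $\min(r,R)\bar G$ is at most $g$, has values in $[0,R]$, and has total variation at most $2mR$. Divide $[-L,L]$ into $J$ equal cells. On each cell replace the function by its infimum, rounded down to a multiple of $1/J$, and replace it by $0$ outside $[-L,L]$. The resulting step function $p\le g$ belongs to a finite set that depends only on $L$, $R$ and $J$. The discretization on $[-L,L]$ loses mass at most $2L(2mR+1)/J$.

If $x\le a$ and $r(x)>R$, then $g(x)>R/m$. The integral condition therefore bounds the mass of such points by $m/\ln(R/m)$. It also bounds $G(-L)$ by $m/\ln L$. Hence
\begin{equation}\label{body}
\int_{-\infty}^a(g-p)\le\eta:=\frac m{\ln L}+\frac m{\ln(R/m)}+\frac{2L(2mR+1)}J .
\end{equation}
If $r(L)\le R$, then $r\le R$ on $[a,L]$. In that case the lower bound on $r$ gives
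\begin{equation}\label{whole}
\int_{-\infty}^\infty(g-p)\le\eta+\bar G(L)\le\eta+(\ln a/\ln L)^{1/m}.
\end{equation}
Choosing $L$, then $R$, then $J$ large makes the right sides arbitrarily small. In particular, by (\ref{body}), the densities in ${\cal R}(a,m)$ form a relatively compact subset of $L^1(-\infty,a]$.

\medskip\noindent{\it Step 2: a uniform lower bound for $\phi$.}
It is claimed that
\begin{equation}\label{uniflower}
\sup_{G\in{\cal R}(a,m)}\frac{-\ln\beta_n^\phi(G)}{\Lambda_n(G,b)}\to0 .
\end{equation}
Let $0<\varepsilon<1/(2m)$. Choose $L$, $R$ and $J$, in this order, so that
\[
\eta+(\ln a/\ln L)^{1/m}\le\varepsilon,\qquad \varepsilon Re^{-b(L+1)}\ge\ln(2m).
\]
For $G\in{\cal R}(a,m)$ let $p$ be its minorant and $\pi=\int p$. By (\ref{body}), $\pi\ge1/(2m)$.

If $r(L)\le R$, then (\ref{whole}) gives $\ln(1/\pi)\le2\varepsilon$. If $r(L)>R$, then $r(L)>r(a)$, so $r$ is nondecreasing on $[a,\infty)$ and $H(L+1)\ge R$. For $n\ge e^{b(L+1)}$ this gives $\varepsilon\Lambda_n(G,b)\ge n\ln(2m)$. For such $n$, then, $n\ln(1/\pi)\le2\varepsilon\Lambda_n(G,b)$ in both cases.

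Apply Lemma \ref{lem:lower} with $P_0$ having density $p/\pi$, and with $Q$ having density $2be^{-2b(x-a)}$ on $[a,\infty)$. There $dQ/dG\le2bmx(\ln x)e^{H(x)}$, so one value of $K$, and hence of $C$, serves all $G$ and all $\varepsilon$. Only finitely many laws $P_0$ occur, so one value of $n_0$ serves all $G$. The upper limit of the left side of (\ref{uniflower}) is thus at most $2\varepsilon+2mC\varepsilon$. As $\varepsilon$ is arbitrary, (\ref{uniflower}) follows.

\medskip\noindent{\it Step 3: the failure rates in ${\cal C}(a,m)$ reach their limits uniformly.}
Let $B\ge ma\ln a$. It is claimed that there is an $x_B\ge a$ such that $r(x_B)\ge B$ for every short-tailed member of ${\cal C}(a,m)$, and $r(x_B)\le1/B$ for every long-tailed member.

Suppose not. Then for each integer $i\ge a$ there is a $G_i\in{\cal C}(a,m)$ that violates this at the point $i$. Monotonicity and the bounds $1/B\le r_i(a)\le B$ give $1/B\le r_i\le B$ on $[a,i]$. By Helly's theorem and Step 1, there is a subsequence along which $r_i$ converges pointwise on $[a,\infty)$ to a monotone $\rho$ with values in $[1/B,B]$, and $g_i$ converges in $L^1(-\infty,a]$ to some $f_0$. Then $\bar G_i(a)\to s=1-\int f_0\ge1/m$, and for $x>a$
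\[
g_i(x)=\bar G_i(a)\,r_i(x)\exp\Big(-\int_a^xr_i\Big)\ \to\ s\rho(x)\exp\Big(-\int_a^x\rho\Big).
\]
The limit has integral $s$ over $(a,\infty)$. Together with $f_0$ it is therefore the density of a law $F$, and by Scheff\'e's lemma $G_i\to F$ in total variation. The law $F$ is medium-tailed, because $\rho$ has a limit in $[1/B,B]$. But $E_F\phi_n=\lim_iE_{G_i}\phi_n\ge\alpha+1/m$ for every $n\ge m$. This contradicts the validity of $\phi$.

\medskip\noindent{\it Step 4: a uniform upper bound for the new tests.}
Take $B=\max(2b,ma\ln a)$ and $z=2b(\ln m+mx_B+1)$. For a short-tailed member of ${\cal C}(a,m)$,
\[
H(z)\ge2b(z-x_B)\ge bz+2 .
\]
For a long-tailed member,
\[
H(z)\le\ln m+mx_B+z/(2b)=z/b-1 .
\]
Such a member also has $H(x)\le2mx$ for $x\ge1$, so that $\Lambda_n(G,b)\le(1+2m)n$. By Lemma \ref{lem:upper} there is a $c>0$ such that
\begin{equation}\label{unifupper}
-\ln\beta_n^*(G;b)\ge c\,\Lambda_n(G,b)\quad\mbox{for all }G\in{\cal C}(a,m)\mbox{ and all }n\ge e^{bz}.
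\end{equation}

\medskip\noindent{\it Step 5: choice of the sequence.}
For each integer $b\ge1$, apply (\ref{uniflower}) and (\ref{unifupper}) to the finitely many pairs with $a,m\le b$. This gives an $N_b$ such that
\[
\beta_n^*(G;b)\le\{\beta_n^\phi(G)\}^b\quad\mbox{for all }n\ge N_b\mbox{ and all }G\in\bigcup_{a,m\le b}{\cal C}(a,m).
\]
Take $N_b$ strictly increasing with $N_b\ge\exp(b^2)$, and define $b_n$ by (\ref{diag}). If $G\in{\cal C}(a,m)$, the inequality of the theorem holds as soon as $b_n\ge\max(a,m)$. This completes the proof.

\medskip
It remains to verify the second limit mentioned in Section 6. By Step 3 there are integers $0=y_1<y_2<\cdots$ such that $r(y_k)\notin(1/k,k)$ for every member of ${\cal C}(a,m)$ with $a,m\le k$. Consider the two laws on $[0,\infty)$ whose failure rates on $(y_{k-1},y_k]$, $k\ge2$, are $\sqrt k$ and $1/\sqrt k$. They are regular, the first is short-tailed, and the second is long-tailed. Neither belongs to any ${\cal C}(a,m)$, so $\liminf_nE_G\phi_n\le\alpha$ for both.

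\end{document}
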